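# Sharp bounds on the gain from averaging semiparametric varying coefficient quantile regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by averaging $p$ quantile regression models that each have one varying coefficient. The gain is the reduction in population quantile prediction error relative to the linear model, and the weights lie in the simplex. Suppose that each conditional density of the response changes by a factor of at most $\kappa$ over the range of the linear and candidate predictions. Then some average of at most $k$ candidates retains the fraction
$$\frac{2k-1}{k+\sqrt{k^2+(2k-1)(\kappa-1)}}$$
of the gain of the best average of all candidates. For every $k$, $\kappa$ and quantile level, no larger constant is valid for all $p$. In particular, averaging gains at most $1+\sqrt\kappa$ times as much as the best single candidate, and this factor is sharp for every $p\ge2$. Without a density condition, the sharp fraction is $(k-1)/(p-1)$. We also compare the best average with the best single model having $k$ varying coefficients. The worst relative shortfall over all $p$ is exactly $(2k-1)^{-2}$ under squared loss for $k\geq2$, but has order $k^{-1}$ under check loss for every fixed $\kappa>1$.

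**Keywords** Model averaging · Quantile regression · Varying coefficient · Misspecification · Sharp constant

## 1 Introduction

Varying coefficient models allow the effects of covariates on a regression quantile (Koenker and Bassett 1978) to change with an index variable such as age. With $p$ covariates there are $2^p$ ways to decide which coefficients vary. Zhan et al. (2023) avoid this search by averaging only the $p$ models in which one coefficient varies, as Li et al. (2018) did for the mean. They prove that leave-more-out cross-validation asymptotically attains the smallest quantile prediction error (QPE) among all weights in the simplex.

This type of optimality was established for linear candidates by Lu and Su (2015), and Xu et al. (2023) strengthened it to excess prediction error for functional covariates. Such results compare the selected weights with the best weights. They do not say how much the best weights achieve, which is what limits any further improvement of the weight choice criterion.

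For least squares, the advantage of averaging over selection has been studied by Peng and Yang (2022) and G. Cui and Yang (2026). The closest work is that of B. Cui and Yang (2026). They show, among other results, that under an orthogonal design and a capacity condition, $\lceil1/\epsilon\rceil$ candidates come within a factor $1+\epsilon$ of the optimal all-subset averaging risk. These comparisons include estimation variance and rely on the quadratic form of the risk.

For general smooth losses, the standard tool is Maurey's sampling argument (Pisier 1981; Barron 1993; Shalev-Shwartz et al. 2010), which approximates a convex combination by $k$ of its terms with additive error of order $1/k$. When the curvature of the risk varies by a factor $\kappa$, combining this argument with strong convexity gives the fraction $k/(k+\kappa)$ of the gain in our problem.

In this paper, we find the best fraction that is valid for all $p$. We work with the population minimizers of the candidate models and with simplex weights. The parameter $\kappa$ bounds the variation of each conditional density over the range of the predictions, so heteroscedasticity is unrestricted. For large $\kappa$, the best fraction has order $\sqrt{k/\kappa}$ rather than $k/\kappa$. The examples showing sharpness have a fully varying coefficient model as the truth. We also find the best fraction for each $p$ when no density condition is imposed. When both $p$ and $\kappa$ are fixed and $1<k<p$, we determine it only within a factor of two.

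Section 2 gives the setting and the theorems. Section 3 evaluates the bounds, and Section 4 concludes. The proofs are collected in the Appendix.

## 2 Methodology

Let $Y$ be the response, $\mathbf X=(X_1,\dots,X_p)^\top$ the covariates with $X_1=1$ and $p\ge2$, and $U$ a scalar index. Fix $\tau\in(0,1)$ and put $\rho_\tau(z)=z\{\tau-I(z\le0)\}$. The QPE of a function $h$ is
$$R(h)=E\rho_\tau\{Y-h(\mathbf X,U)\}.$$
No model is assumed for the true conditional quantile.

### 2.1 Candidate models and their gains

For $S\subseteq\{1,\dots,p\}$, let $\mathcal M_S$ be the linear space of integrable functions of the form
$$\sum_{j\in S}\alpha_j(u)x_j+\sum_{j\notin S}\beta_jx_j .$$
The linear model is $\mathcal M_\emptyset$, and the candidate models of Zhan et al. (2023) are $\mathcal M_{\{1\}},\dots,\mathcal M_{\{p\}}$. Following Angrist et al. (2006), we represent a misspecified model by its risk minimizer. We use two assumptions.

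(A1) $E|Y|<\infty$, and $R$ has a minimizer $Q_0$ over $\mathcal M_\emptyset$ and a minimizer $Q_j$ over each $\mathcal M_{\{j\}}$.

(A2) The conditional density $f(y|\mathbf x,u)$ of $Y$ exists. There are a constant $\kappa\ge1$ and a function $c(\mathbf x,u)>0$ such that, for almost every $(\mathbf x,u)$,
$$c(\mathbf x,u)\le f(y|\mathbf x,u)\le\kappa\,c(\mathbf x,u)$$
whenever $\min_{0\le j\le p}Q_j(\mathbf x,u)\le y\le\max_{0\le j\le p}Q_j(\mathbf x,u)$.

Let $\mathcal H=\{\mathbf w\in[0,1]^p:\sum_jw_j=1\}$ and $Q_{\mathbf w}=\sum_{j=1}^pw_jQ_j$. The *gain* of $h$ is $G(h)=R(Q_0)-R(h)$. For $1\le k\le p$, define
$$A_k=\max\{G(Q_{\mathbf w}):\mathbf w\in\mathcal H\text{ has at most }k\text{ nonzero entries}\},$$
$$B_k=\sup\{G(h):h\in\mathcal M_S,\ |S|\le k\}.$$
Thus $A_p$ is the gain of optimal averaging, and $A_1=B_1$ is the gain of optimal selection. The quantity $B_k$ is the gain of the best single model with $k$ varying coefficients, and $A_k\le B_k$.

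We call a law *regular* if it has the following properties:

- Its $\tau$th conditional quantile is $\sum_j\alpha_j(u)x_j$ with smooth $\alpha_j$.
- $\mathbf X$ is bounded and independent of $U$, and $E\mathbf X\mathbf X^\top$ is nonsingular.
- $U$ has a smooth, compactly supported density.
- $f(\cdot|\mathbf x,u)$ is positive and smooth, and it and its derivative are uniformly bounded.
- (A1) holds with almost surely unique minimizers, and $A_p>0$.

Under a regular law, $B_p$ is the whole gap in QPE between the linear model and the truth. In our check loss examples, $\mathbf X$ takes finitely many values and $U$ is supported on two intervals.

### 2.2 Bounds under the density condition

Let $\theta_k=\theta_k(\kappa)$ be the root in $(0,1)$ of
$$1+(\kappa-1)\theta^2=2k(1-\theta). \tag{1}$$
Explicitly,
$$\theta_k=\frac{2k-1}{k+\sqrt{k^2+(2k-1)(\kappa-1)}} .$$

**Theorem 1** *Under (A1) and (A2), for every $1\le k\le p$,*
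$$B_k\ge A_k\ge\theta_kA_p .$$
*In particular, $A_p\le(1+\sqrt\kappa)A_1$.*

If no single candidate closes more than a share $s$ of the gap between the linear model and the truth, then no average closes more than $(1+\sqrt\kappa)s$, however large $p$ is. To state the converse, put
$$\lambda_k=\frac{k-1}{p-1},\qquad\bar\theta_k=\lambda_k+(1-\lambda_k)\theta_k .$$

**Theorem 2** *Fix $\tau\in(0,1)$, $\kappa\ge1$, $k\ge1$ and $\epsilon>0$.*

*(i) For every $p>k$, some regular law satisfying (A2) has $A_k\le(\bar\theta_k+\epsilon)A_p$.*

*(ii) For every $p>k$, some regular law satisfying (A2) has $B_k\le(1+\kappa^{-1/2})\bar\theta_kA_p$.*

*(iii) For all sufficiently large $p$, some regular law satisfying (A2), with $E\mathbf X\mathbf X^\top$ diagonal, has $A_k\le(\theta_k+\epsilon)A_p$.*

Since $\bar\theta_1=\theta_1$, the factor $1+\sqrt\kappa$ is sharp for every $p\ge2$. Part (iii) shows that $\theta_k$ is the best constant free of $p$, even for orthogonal covariates. Part (ii) shows that refitting the $k$ varying coefficients jointly improves this constant by a factor of at most $1+\kappa^{-1/2}$.

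***Remark 1*** The bounds carry over to estimated candidates. Let $\widehat Q_j$ be computed from a sample $\mathcal D_n$, and put
$$QPE_n(\mathbf w)=R\Big(\sum_jw_j\widehat Q_j\Big),\qquad\delta_n=\max_jE\big(|\widehat Q_j-Q_j|\,\big|\,\mathcal D_n\big).$$
Since $\rho_\tau$ is 1-Lipschitz, $|QPE_n(\mathbf w)-R(Q_{\mathbf w})|\le\delta_n$ on $\mathcal H$. Under (A1) and (A2), every data-dependent $\widehat{\mathbf w}\in\mathcal H$ therefore obeys the lower bound
$$QPE_n(\widehat{\mathbf w})\ge R(Q_0)-A_k/\theta_k-\delta_n .$$
If $\delta_n=o_p(1)$ under a fixed law, any asymptotically optimal weights satisfy $R(Q_0)-QPE_n(\widehat{\mathbf w})\to A_p$ in probability. The examples then describe the limiting performance of those weights.

***Remark 2*** Our candidates keep their constant coefficients constant in $u$. The local criterion (1) of Zhan et al. (2023) re-estimates those coefficients at each $u$. If the local values are used for prediction, $\delta_n$ need not vanish, and we make no claim about the limiting QPE of that version. Theorem 1 does hold for their pseudo-true local fits when $R$ is the kernel-weighted check risk at a given $u$. Its proof uses only that each $Q_j$ minimizes the risk over a linear space containing $Q_0$.

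***Remark 3*** Two extensions are proved along with Theorem 1. First, suppose that the density exists but the inequalities in (A2) fail on a set $\mathcal N$ of covariate values, as may happen with unbounded covariates. Then
$$A_k\ge\theta_k\Big\{A_p-E\Big[\Big(\max_{0\le j\le p}Q_j-\min_{0\le j\le p}Q_j\Big)I_{\mathcal N}\Big]\Big\}.$$
Second, under (A1) and (A2), any real weights summing to one satisfy
$$G(Q_{\mathbf w})\le(1+\sqrt\kappa)\sum_j\max(w_j,0)\,G(Q_j).$$

### 2.3 Bounds without a density condition

As $\kappa\to\infty$, $\theta_k$ tends to zero. A guarantee depending on $p$ survives.

**Theorem 3** *Under (A1) alone, for every $1\le k\le p$,*
$$A_k\ge\frac{k-1}{p-1}A_p .$$
*For every $\tau$ and $k<p$, the constant cannot be increased, even for regular laws and with $B_k$ in place of $A_k$. Moreover, for $\tau=1/2$ and any $\epsilon>0$, there is a regular law with homoscedastic normal errors such that*
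$$A_p\ge(1-\epsilon)B_p,\qquad B_k\le(\lambda_k+\epsilon)B_p\quad\text{for all }k .$$

In the last example, each candidate closes almost none of the gap, while their average closes almost all of it. No finite bound on $A_p/A_1$ therefore holds under (A1) alone.

Theorems 1–3 place the worst value of $A_k/A_p$, for given $p$, $k$ and $\kappa$, between $\max(\theta_k,\lambda_k)$ and $\bar\theta_k$. These numbers differ by a factor of at most two.

### 2.4 Comparison with mean regression

For fixed $\kappa$, we have $1-\theta_k\sim\kappa/(2k)$ as $k\to\infty$. Under squared loss, joint refitting improves this rate. Under check loss with $\kappa>1$, it does not.

**Theorem 4** *(i) Replace $\rho_\tau$ by squared loss, restrict $\mathcal M_S$ to square-integrable functions, and assume that $EY^2<\infty$ and that $Q_0,\dots,Q_p$ exist. Then, for $2\le k\le p$,*
$$B_k\ge\Big\{1-\frac1{(2k-1)^2}\Big\}A_p,$$
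*and no larger constant is valid for all $p$.*

*(ii) Under check loss, fix $\tau$, $\kappa>1$ and $k\ge1$. For all sufficiently large even $p$, some regular law satisfying (A2) has*
$$B_k\le\Big\{1-\frac{(\kappa-1)^2}{\kappa(\kappa+1)^2(k+1)}\Big\}A_p .$$

In mean regression, a single model with two varying coefficients thus always achieves at least $8/9$ of the population gain of the best simplex average of all $p$ candidates.

## 3 Numerical values of the bounds

By (1) and Theorems 1 and 2, averages of $k$ candidates guarantee a share $q\in(0,1)$ of $A_p$, for all $p$ and all laws satisfying (A1) and (A2), if and only if
$$k\ge\frac{1+(\kappa-1)q^2}{2(1-q)} .$$
Table 1 evaluates the guaranteed share.

**Table 1** Values of $\theta_k(\kappa)$

| $\kappa$ | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|
| 1 | 0.500 | 0.750 | 0.833 | 0.900 | 0.950 |
| 2 | 0.414 | 0.646 | 0.742 | 0.831 | 0.909 |
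| 4 | 0.333 | 0.535 | 0.633 | 0.737 | 0.843 |
| 25 | 0.167 | 0.280 | 0.348 | 0.439 | 0.566 |

For example, suppose that $Y$ is conditionally normal with an arbitrary variance function, and that $Q_0,\dots,Q_p$ lie within one conditional standard deviation of the conditional mean. Then (A2) holds with $\kappa=e^{1/2}$. Averaging gains less than $2.29$ times as much as selection, and three candidates retain more than 76% of its gain, whatever the value of $p$.

## 4 Concluding remarks

An average of one-varying-coefficient models has the form of a fully varying coefficient model. Under (A2), however, any fixed share below one of its population gain is achieved by a number of varying coefficients that depends on $\kappa$ and not on $p$. With consistently estimated candidates, no choice of simplex weights can change this. A larger gain requires richer candidates or weights outside the simplex.

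Two constants remain open. One is the exact worst value of $A_k/A_p$ when $p$ and $\kappa$ are both fixed and $1<k<p$. The other is the exact worst value of $B_k/A_p$ over all $p$ under (A2) for $k\ge2$. Our results also do not bound the reduction of estimation variance that averaging may provide in small samples.

## Appendix

### A.1. Proof of Theorem 1

The main step is a scalar inequality. Its proof adds weighted copies of a standard inequality for smooth convex functions. This technique, and the use of Huber functions as extremal cases in A.2, are familiar from the worst-case analysis of gradient methods (Drori and Teboulle 2014; Taylor et al. 2017).

**Lemma 1** *Let $\Psi:\mathbb R\to\mathbb R$ be differentiable, and suppose that for some $c>0$,*
$$c(y-x)\le\Psi'(y)-\Psi'(x)\le\kappa c(y-x)\qquad(x<y).$$
*Let $Z$ take finitely many values and have mean $\mu$. Let $\bar Z$ be the mean of $k$ independent copies of $Z$, and let $\theta=\theta_k$. Then, for every $z_0\in\mathbb R$,*
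$$E\Psi(\bar Z)\le\theta\Psi(\mu)+(1-\theta)\big\{\Psi(z_0)+E[\Psi'(Z)(Z-z_0)]\big\}. \tag{2}$$

*Proof.* Write $\Delta(\Psi)$ for the left side of (2) minus the right side. It is linear in $\Psi$ and vanishes on affine functions. After translation and scaling, we may take $\mu=0$, $c=1$ and $\Psi(0)=\Psi'(0)=0$. Then
$$\Psi(z)=z^2/2+(\kappa-1)\Phi(z),$$
where $\Phi$ is convex, $\Phi'$ is 1-Lipschitz, and $\Phi(0)=\Phi'(0)=0$. Put $v=EZ^2$. By (1),
$$\Delta(z^2/2)=\frac v{2k}-(1-\theta)\Big(v+\frac{z_0^2}2\Big)\le-(\kappa-1)\frac{\theta^2v}{2k}.$$
It therefore suffices to prove that $\Delta(\Phi)\le\theta^2v/(2k)$.

A convex function with 1-Lipschitz derivative satisfies, for all $x$ and $y$ (Nesterov 2004, Theorem 2.1.5),
$$\Phi(x)\le\Phi(y)+\Phi'(x)(x-y)-\tfrac12\{\Phi'(x)-\Phi'(y)\}^2. \tag{3}$$
Put $D=\Phi'(Z)$. Applying (3) with $(x,y)=(Z,z_0)$ and with $(x,y)=(Z,0)$ gives
$$\Phi(z_0)+E[D(Z-z_0)]\ge E\Phi(Z)+\tfrac12\operatorname{Var}D, \tag{4}$$
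$$E\Phi(Z)\le E(DZ)-\tfrac12ED^2. \tag{5}$$

Let $d=\theta/k$ and $\omega=(1-\theta)/(1-d)$. Then
$$0<\omega\le1,\qquad\omega-(1-\theta)=\omega d,\qquad1-\omega+\omega d=\theta .$$
Let $(Z_i,D_i)$, $i\le k$, be the independent copies, let $\bar D$ be the mean of the $D_i$, and put $P=\Phi'(\bar Z)$. Apply (3) with $x=\bar Z$, giving weight $\omega/k$ to each $y=Z_i$ and weight $1-\omega$ to $y=0$. The weighted sum is
$$\Phi(\bar Z)\le\frac\omega k\sum_{i=1}^k\Big\{\Phi(Z_i)-\frac{D_i^2}2\Big\}+P\{(1-\omega)\bar Z+\omega\bar D\}-\frac{P^2}2 .$$
The last two terms total at most $\{(1-\omega)\bar Z+\omega\bar D\}^2/2$. With $m=ED$, it follows that
$$E\Phi(\bar Z)\le\omega E\Phi(Z)-\frac\omega2ED^2+\frac{\omega^2m^2}2+\frac1{2k}\operatorname{Var}\{(1-\omega)Z+\omega D\}.$$
Subtract $1-\theta$ times (4), and bound the remaining term $\omega d\,E\Phi(Z)$ by (5). This gives
$$\Delta(\Phi)\le\omega d\,E(DZ)-\omega\operatorname{Var}D+\frac1{2k}\operatorname{Var}\{(1-\omega)Z+\omega D\}-\frac\omega2(1+d-\omega)m^2 .$$

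The last term is nonpositive. Write $D=m+dZ+W$, so that $EW=0$. The first two terms total $-\omega d\,E(ZW)-\omega EW^2$. The third equals
$$\frac{E(\theta Z+\omega W)^2}{2k}=\frac{\theta^2v}{2k}+\omega d\,E(ZW)+\frac{\omega^2}{2k}EW^2 .$$
Hence
$$\Delta(\Phi)\le\frac{\theta^2v}{2k}-\omega\Big(1-\frac\omega{2k}\Big)EW^2\le\frac{\theta^2v}{2k}. \qquad\square$$

We now prove the theorem. Put $\Psi_{\mathbf x,u}(z)=E\{\rho_\tau(Y-z)|\mathbf x,u\}$. Its derivative is $F(z|\mathbf x,u)-\tau$, where $F$ is the conditional distribution function. The whole line through $Q_0$ and $Q_j$ lies in $\mathcal M_{\{j\}}$. Differentiating along it at the minimizer $Q_j$, by dominated convergence, gives
$$E\big[\Psi'_{\mathbf X,U}(Q_j)(Q_j-Q_0)\big]=0. \tag{6}$$

Fix $\mathbf w\in\mathcal H$. Draw $J_1,\dots,J_k$ independently with probabilities $\mathbf w$, and put $\bar Q=k^{-1}\sum_iQ_{J_i}$. At each $(\mathbf x,u)$, apply Lemma 1 with $Z=Q_{J_1}(\mathbf x,u)$ and $z_0=Q_0(\mathbf x,u)$. This is permitted because all arguments in (2) lie in the interval of (A2), outside which we may continue $\Psi_{\mathbf x,u}$ with second derivative $c(\mathbf x,u)$. Integrating over $(\mathbf X,U)$ and using (6), we obtain
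$$E_JR(\bar Q)\le\theta_kR(Q_{\mathbf w})+(1-\theta_k)R(Q_0). \tag{7}$$
Equivalently, $E_JG(\bar Q)\ge\theta_kG(Q_{\mathbf w})$. Each realization of $\bar Q$ averages at most $k$ candidates, so $A_k\ge\theta_kG(Q_{\mathbf w})$. Maximizing over $\mathbf w$ proves Theorem 1. $\square$

*Proof of Remark 3.* On $\mathcal N$, convexity alone gives
$$\Psi(z_0)+E[\Psi'(Z)(Z-z_0)]\ge E\Psi(Z)\ge E\Psi(\bar Z).$$
Thus $\Delta(\Psi)\le\theta_k\{E\Psi(\bar Z)-\Psi(\mu)\}$. Since $\Psi_{\mathbf x,u}$ is 1-Lipschitz, this is at most $\theta_k$ times the range of the predictions. Integration proves the first claim.

For the second claim, note that $Q_0$ trivially satisfies (6). So (7) with $k=1$ also applies to $(1-\epsilon)Q_0+\epsilon Q_j$. Letting $\epsilon\downarrow0$ shows that the derivative $g_j$ of $G$ at $Q_0$ in the direction $Q_j-Q_0$ is at most $(1+\sqrt\kappa)G(Q_j)$. Concavity of $G$ gives $g_j\ge G(Q_j)\ge0$ and $G(Q_{\mathbf w})\le\sum_jw_jg_j$, which proves the claim. $\square$

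### A.2. Proof of Theorem 2

We first turn finite-dimensional convex problems into varying coefficient quantile regressions. Write $\mathbf e_j$ for the coordinate vectors and $\mathbf 1_S=\sum_{j\in S}\mathbf e_j$. Let $\mathbf 1$ be the vector of ones, and put $T=\mathbf 1^\top\mathbf t$ for $\mathbf t\in\mathbb R^p$.

In all examples, $U$ has a smooth symmetric density supported on $[-2,-1]\cup[1,2]$. The function $s(u)$ is smooth and equals the sign of $u$ on this support.

**Lemma 2** *Let $\mathbf a_1,\dots,\mathbf a_N$ span $\mathbb R^p$ and have nonzero first coordinates $a_{i1}$. Let each $\psi_i$ have a Lipschitz derivative, with $1\le\psi_i''\le\kappa$ almost everywhere. For $\boldsymbol\ell\in\mathbb R^p$, put*
$$L(\mathbf t)=\sum_i\psi_i(\mathbf a_i^\top\mathbf t)-\boldsymbol\ell^\top\mathbf t .$$
*Let $\mathbf t_S$ minimize $L$ over vectors supported in $S$, and define*
$$A_k^L=L(\mathbf 0)-\min_{\mathbf w}L\Big(\sum_jw_j\mathbf t_{\{j\}}\Big),\qquad B_k^L=L(\mathbf 0)-\min_{|S|\le k}L(\mathbf t_S),$$
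*where $\mathbf w\in\mathcal H$ has at most $k$ nonzero entries. Suppose that $A_p^L>0$. Then, for every $\tau$, there are regular laws satisfying (A2) for which all ratios $A_k/A_p$ and $B_k/A_p$ are arbitrarily close to $A_k^L/A_p^L$ and $B_k^L/A_p^L$.*

*Proof.* Convolution with a narrow smooth kernel preserves $1\le\psi_i''\le\kappa$. The resulting functions $L$ are uniformly strongly convex and converge locally uniformly as the kernel shrinks. Hence all $\mathbf t_S$, $A_k^L$ and $B_k^L$ converge, and we may assume that the $\psi_i$ are smooth.

Let $\mathbf t^*$ be the unrestricted minimizer of $L$, and put $C=\sum_ia_{i1}^2$. Independently of $U$, draw a label $i$ with probability $a_{i1}^2/C$, and set $\mathbf X=\mathbf a_i/a_{i1}$. Then $X_1=1$ and $E\mathbf X\mathbf X^\top$ is nonsingular. Choose $M$ larger than all possible values of $|\mathbf X^\top\mathbf t_S|$, over all $S$.

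Given the label $i$ and $s=s(U)$, define the distribution function of $Y$ on $[-M,M]$ by
$$F_{i,s}(y)=\tau+\frac{cs}{a_{i1}}\big\{\psi_i'(sa_{i1}y)-\psi_i'(\mathbf a_i^\top\mathbf t^*)\big\}.$$
For small $c>0$, these finitely many functions take values strictly inside $(0,1)$. Their derivatives $c\psi_i''(sa_{i1}y)$ lie in $[c,\kappa c]$. Extend each to a distribution function with a smooth positive density and normal tails. The $\tau$th quantile is $s(U)\mathbf X^\top\mathbf t^*$. If several labels give the same value of $\mathbf X$, mixing their laws preserves both this quantile and the density bounds.

Let $\mathbf t$ lie in the convex hull of the $\mathbf t_S$. Since $\nabla L(\mathbf t^*)=\mathbf 0$,
$$E\big[\{F(s\mathbf X^\top\mathbf t|\mathbf X,U)-\tau\}\mathbf X\,\big|\,U\big]=\frac cC\,s(U)\nabla L(\mathbf t). \tag{8}$$
Put $Q_S=s(u)\mathbf x^\top\mathbf t_S$. The coordinates of $\nabla L(\mathbf t_S)$ in $S$ vanish. The other coefficients of any $h\in\mathcal M_S$ are constant, and $Es(U)=0$. Hence (8) implies
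$$E\big[\{F(Q_S|\mathbf X,U)-\tau\}h\big]=0\qquad(h\in\mathcal M_S).$$
By convexity, $Q_S$ minimizes $R$ over $\mathcal M_S$. It is the unique minimizer because the conditional density is positive. In particular $Q_0=0$, and (A2) holds.

Finally, integrating (8) along the segment from $\mathbf 0$ to $\mathbf t$ gives
$$G(s\mathbf x^\top\mathbf t)=\frac cC\{L(\mathbf 0)-L(\mathbf t)\}.$$
Thus $A_k=(c/C)A_k^L$ and $B_k=(c/C)B_k^L$. $\square$

*Proof of (i).* Write $\theta=\theta_k$. Let $H(0)=0$, and let $H'(z)$ be $z$ truncated to the interval $[-\theta/p,\ \theta(1/k-1/p)]$. Put
$$\psi(z)=\frac{z^2}2+(\kappa-1)H(z),\qquad\sigma=\Big(1-\frac1p\Big)\Big\{1+\frac{(\kappa-1)\theta}k\Big\}.$$
Let $\chi(T)=(T-1)^2/2$ for $T\le1$, and $\chi(T)=\kappa(T-1)^2/2$ for $T>1$. For $b>0$, consider
$$L(\mathbf t)=\sum_{i=1}^p\psi(t_i-T/p)+b\chi(T)-\sigma T .$$
This has the form required in Lemma 2. The vectors are $\mathbf e_i-\mathbf 1/p$, each with the function $\psi$, and $\sqrt b\,\mathbf 1$, with the function $z\mapsto b\chi(z/\sqrt b)$.

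The derivative of $r\mapsto L(r\mathbf e_j)$ at $r=1$ is
$$(1-1/p)\{\psi'(1-1/p)-\psi'(-1/p)\}-\sigma=0 .$$
Thus $\mathbf t_{\{j\}}=\mathbf e_j$. Since $\psi\ge0$ and $\psi(0)=0$, uniform weights are optimal, and $A_p^L=\sigma+b/2$.

Fix $S$ with $|S|=k$. By symmetry and convexity, for a given $T$ the best vector supported in $S$ is $T\mathbf 1_S/k$. With $\mathbf z=\mathbf 1_S/k-\mathbf 1/p$, its gain is
$$\gamma(T)+b/2-b\chi(T),\qquad\gamma(T)=\sigma T-\sum_i\psi(Tz_i). \tag{9}$$
We have $\|\mathbf z\|^2=1/k-1/p$. The truncation points were chosen so that $H'(z_i)=\theta z_i$ and $H(z_i)=(\theta-\theta^2/2)z_i^2$ for every $i$. By (1),
$$\sum_i\psi(z_i)=\frac{\|\mathbf z\|^2}2\{1+(\kappa-1)(2\theta-\theta^2)\}=\|\mathbf z\|^2(1-\theta)\{k+(\kappa-1)\theta\}. \tag{10}$$
The right side equals $(1-\theta)(1-\lambda_k)\sigma$, so $\gamma(1)=\bar\theta_k\sigma$. Therefore
$$\frac{A_k^L}{A_p^L}=\frac{\bar\theta_k\sigma+b/2}{\sigma+b/2}.$$
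Taking $b$ small and applying Lemma 2 proves (i).

*Proof of (ii).* Use the same $L$. The function $\gamma$ is concave, $\gamma(0)=0$, and
$$\gamma'(1)=\sigma-\|\mathbf z\|^2\{1+(\kappa-1)\theta\}=\Big(1-\frac1k\Big)\Big\{1+\frac{(\kappa-1)\theta}p\Big\}\ge0 .$$
Concavity gives $\gamma'(1)\le\gamma(1)$, and hence $\gamma(T)\le\gamma(1)\{1+(T-1)_+\}$. Maximizing (9) over $T$ yields
$$B_k^L\le\gamma(1)+\frac b2+\frac{\gamma(1)^2}{2\kappa b}.$$
Choose $b=\gamma(1)/\sqrt\kappa$. Then $B_k^L\le(1+\kappa^{-1/2})\bar\theta_k\sigma$. Since $A_p^L>\sigma$, Lemma 2 proves (ii).

*Proof of (iii).* Now let $H'$ be the truncation to $[0,\theta/k]$, and define $\psi$ from $H$ as before. Put $\sigma=\psi'(1)=1+(\kappa-1)\theta/k$. Using the vectors $\mathbf e_j\pm\mathbf e_1$, $j\ge2$, take
$$L(\mathbf t)=\sum_{j=2}^p\{\psi(t_j+t_1)+\psi(t_j-t_1)-2\sigma t_j\}.$$
The design in Lemma 2 is then uniform on $\{\mathbf e_1\pm\mathbf e_j:j\ge2\}$, so $E\mathbf X\mathbf X^\top$ is diagonal.

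Here $\mathbf t_{\{1\}}=\mathbf 0$, and $\mathbf t_{\{j\}}=\mathbf e_j$ for $j\ge2$. The gain of $\mathbf w$ is $2\sum_{j\ge2}\{\sigma w_j-\psi(w_j)\}$. Each summand is concave and increasing on $[0,1]$ and vanishes at zero. The calculation in (10) gives $k\psi(1/k)=(1-\theta)\sigma$, so
$$A_k^L=2\sigma-2k\psi(1/k)=2\theta\sigma .$$
Since $\psi(z)\le\kappa z^2/2$, uniform weights on $\{2,\dots,p\}$ give $A_p^L\ge2\sigma-\kappa/(p-1)$. Taking $p$ large and applying Lemma 2 completes the proof. $\square$

### A.3. Proof of Theorem 3

The inequality is trivial for $k=1$ and $k=p$, so let $1<k<p$. For real $z_1,\dots,z_p$,
$$\sum_{|S|=k}\rho_\tau\Big(\sum_{j\in S}z_j\Big)\le\binom{p-2}{k-2}\rho_\tau\Big(\sum_jz_j\Big)+\binom{p-2}{k-1}\sum_j\rho_\tau(z_j). \tag{11}$$
This is a known inequality of Hlawka–Popoviciu type (Djoković 1963; Vasić and Stanković 1976). We include a short proof.

Equality holds when $\rho_\tau$ is replaced by a linear function, and
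$$\rho_\tau(z)=z_+-(1-\tau)z=(-z)_++\tau z .$$
It therefore suffices to prove (11) for the function $z_+$ when $\sum_jz_j\le0$ and $\mathbf z\ne\mathbf 0$. Put $m_{il}=(z_i)_+(-z_l)_+/\sum_j(-z_j)_+$. Then $\sum_{i,l}m_{il}=\sum_i(z_i)_+$, and $\mathbf z\le\sum_{i,l}m_{il}(\mathbf e_i-\mathbf e_l)$ coordinatewise. Hence
$$\Big(\sum_{j\in S}z_j\Big)_+\le\sum_{i\in S,\ l\notin S}m_{il}.$$
Each pair $i\ne l$ appears on the right for exactly $\binom{p-2}{k-1}$ sets $S$, which proves (11).

Take $z_j=w_j(Y-Q_j)$ and put $w(S)=\sum_{j\in S}w_j$. When $w(S)>0$, let $\mathbf w^S$ be $\mathbf w$ restricted to $S$ and renormalized. Taking expectations in (11) and using positive homogeneity,
$$\binom{p-1}{k-1}^{-1}\sum_{|S|=k,\ w(S)>0}w(S)R(Q_{\mathbf w^S})\le\lambda_kR(Q_{\mathbf w})+(1-\lambda_k)\sum_jw_jR(Q_j).$$
The coefficients on the left sum to one, and $R(Q_j)\le R(Q_0)$. Thus $A_k\ge\lambda_kA_p$. Sharpness for every $\tau$ follows from Theorem 2(ii), because $(1+\kappa^{-1/2})\bar\theta_k\to\lambda_k$ as $\kappa\to\infty$.

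For the example with normal errors, fix $\sigma>2(1-1/p)$. Put $\mathbf a_0=\sigma\mathbf 1$, $\mathbf a_i=\mathbf e_i-\mathbf 1/p$ for $1\le i\le p$, and $\mathbf t^*=\mathbf 1/p$. Independently of $U$, draw $i$ with probability proportional to $|a_{i1}|$, and set $\mathbf X=\mathbf a_i/a_{i1}$. Let
$$Y=s(U)\mathbf X^\top\mathbf t^*+\delta\xi,$$
where $\delta>0$ and $\xi$ is an independent standard normal variable. At $\tau=1/2$, the conditional risk of $\boldsymbol\alpha(u)^\top\mathbf x$ given $U=u$ is a fixed positive multiple of $L_\delta\{s(u)\boldsymbol\alpha(u)\}$, where
$$L_\delta(\mathbf t)=\sum_{i=0}^pE\big|\mathbf a_i^\top(\mathbf t-\mathbf t^*)+\delta a_{i1}\xi\big| .$$
This function is strictly convex and coercive. For a member of $\mathcal M_S$, the vector $E\{s(U)\boldsymbol\alpha(U)\}$ is supported in $S$. By Jensen's inequality, the unique minimizer over $\mathcal M_S$ is therefore $s(u)\mathbf x^\top\mathbf t_S$, where $\mathbf t_S$ minimizes $L_\delta$ over vectors supported in $S$.

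As $\delta\downarrow0$, $L_\delta$ converges uniformly to
$$L_0(\mathbf t)=\sum_{i=1}^p|t_i-T/p|+\sigma|T-1| .$$
On the $j$th axis, $L_0$ has the unique minimizer $\mathbf e_j$, so $\mathbf t_{\{j\}}\to\mathbf e_j$. Since $L_0(\mathbf 1/p)=0$ and $L_0(\mathbf 0)=\sigma$, we get $A_p/B_p\to1$.

Suppose that $\mathbf t$ has at most $k$ nonzero entries. The numbers $t_i-T/p$ sum to zero, and at least $p-k$ of them equal $-T/p$. Hence
$$L_0(\mathbf t)\ge2(1-k/p)|T|+\sigma|T-1|\ge2(1-k/p).$$
It follows that $\limsup_{\delta\downarrow0}B_k/B_p\le1-2(1-k/p)/\sigma$. This bound tends to $\lambda_k$ as $\sigma\downarrow2(1-1/p)$. Choosing first $\sigma$ and then $\delta$ completes the proof. $\square$

### A.4. Proof of Theorem 4

*Proof of (i).* Put $g_j=Q_j-Q_0$. The normal equations give $E\{(Y-Q_0)g_j\}=Eg_j^2$. Fix $\mathbf w\in\mathcal H$ and let $a=\sum_jw_jEg_j^2$. If $a=0$, then $G(Q_{\mathbf w})=0$ and there is nothing to prove. Otherwise write $E(\sum_jw_jg_j)^2=ba$ with $0\le b\le1$, so that $G(Q_{\mathbf w})=(2-b)a$.

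Draw $J_1,\dots,J_k$ as in A.1. For any real $r$, the function $Q_0+(r/k)\sum_ig_{J_i}$ has at most $k$ varying coefficients. Its expected gain is
$$2ra-r^2a\{b+(1-b)/k\}.$$
Maximizing over $r$ gives
$$\frac{B_k}{G(Q_{\mathbf w})}\ge\frac k{(2-b)\{1+(k-1)b\}}\ge\frac{4k(k-1)}{(2k-1)^2}. \tag{12}$$
The last step is an equality at $b=(2k-3)/(2k-2)$. This proves the bound.

For sharpness, take this value of $b$, and let $\Sigma=b\mathbf 1\mathbf 1^\top+(1-b)I_p$. Since $\Sigma$ is positive definite with $\Sigma_{11}=1$, there is a vector $\mathbf X$, independent of $U$, with $X_1=1$ and $E\mathbf X\mathbf X^\top=\Sigma$. Let $Y=s(U)\mathbf X^\top\Sigma^{-1}\mathbf 1+\xi$, with $\xi$ as in A.3.

The Jensen argument of A.3 reduces the problem to $L(\mathbf t)=\mathbf t^\top\Sigma\mathbf t-2T$. Here $\mathbf t_{\{j\}}=\mathbf e_j$, and
$$A_p=2-b-\frac{1-b}p,\qquad B_k=\frac k{1+(k-1)b}.$$
As $p\to\infty$, the ratio $B_k/A_p$ tends to the constant in (12).

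*Proof of (ii).* Put $\eta=(\kappa-1)/(\kappa+1)$. Let $\mathcal V$ be the set of vectors in $\{-1,1\}^p$ whose coordinates sum to zero. Let $\psi(z)=z^2/2$ for $z\ge0$, and $\psi(z)=\kappa z^2/2$ for $z<0$. Consider
$$L(\mathbf t)=\frac1{|\mathcal V|}\sum_{\mathbf v\in\mathcal V}\psi\{(\mathbf 1+\eta\mathbf v)^\top\mathbf t-1\}.$$
The vectors $\mathbf 1+\eta\mathbf v$ span $\mathbb R^p$ and have nonzero first coordinates, so Lemma 2 applies to $|\mathcal V|L$.

The derivative of $r\mapsto L(r\mathbf e_j)$ at $r=1$ is $\eta\{1+\eta-\kappa(1-\eta)\}/2=0$. Thus $\mathbf t_{\{j\}}=\mathbf e_j$. Since $L(\mathbf 1/p)=0$, we have $A_p^L=L(\mathbf 0)=\kappa/2$.

A uniformly chosen element of $\mathcal V$ has mean zero and covariance matrix $\frac p{p-1}(I_p-\mathbf 1\mathbf 1^\top/p)$. If $\mathbf t$ has at most $k$ nonzero entries, then $\|\mathbf t\|^2\ge T^2/k$. Using $\psi(z)\ge z^2/2$ and writing $\nu=(p-k)/\{k(p-1)\}$, we obtain
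$$L(\mathbf t)\ge\frac12\{(T-1)^2+\eta^2\nu T^2\}\ge\frac{\eta^2\nu}{2(1+\eta^2\nu)} .$$
Therefore
$$1-\frac{B_k^L}{A_p^L}\ge\frac{\eta^2\nu}{\kappa(1+\eta^2\nu)} .$$
As $p\to\infty$, the right side tends to $\eta^2/\{\kappa(k+\eta^2)\}$, which is strictly larger than $\eta^2/\{\kappa(k+1)\}$. Lemma 2 completes the proof. $\square$
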